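# A Union Bound Proof for the Reduction of T-step Reinforcement Learning to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langford and Zadrozny reduce reinforcement learning with a generative model to $T$ classification problems. Their main theorem says that error rate $\epsilon$ on each problem costs at most $\frac{T+1}{2}\epsilon$ in expected reward. We prove this with one union bound. A random time and a random threshold turn every reward into a probability and, in the same experiment, every error rate into a conditional probability. The factor $\frac{T+1}{2}$ is the mean of the random time.

## 1 Introduction

Why should classifiers with error rate $\epsilon$ make a policy within $\frac{T+1}{2}\epsilon$ of optimal? The reduction of Langford and Zadrozny [4] trains them to predict the actions on the best path through a sampled tree. Suppose that we inspect the policy at just one random timestep, and ask whether its reward there beats a random threshold.

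1. The expected reward of a policy is its chance of passing this test.
2. When the best path passes, the policy can fail only by mispredicting an action before the inspection.
3. On average there are $\frac{T+1}{2}$ such predictions. The error rate of a classifier is exactly its chance of being wrong, given that the best path passes and its prediction is one of these.

These three observations are the proof. Section 2 describes the reduction, and section 3 makes the observations precise. We obtain Theorem 1 of [4] with the same hypothesis and constant, and we use no outside result.

### 1.1 Past Work

The original argument [4] is the simplest earlier proof of this theorem that we know. It is a short accounting of losses. It converts each error rate into an importance-weighted loss, bounds the cost of one classifier with all the others taken to be perfect, and adds up the $T$ costs. The addition needs a justification which is left implicit (see section 4.2). The proof here replaces this accounting with an inclusion between two events. Later reductions [5, 1] work with different classification problems.

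The closest argument elsewhere is Ross and Bagnell's analysis of imitation learning [6], which applies a union bound to the event that a learner has departed from an expert. We use that idea. Their theorem does not directly give the one here, since it concerns unweighted error against an expert policy. The labels here depend on future transitions, and a small reweighted error rate is compatible with a large unweighted one.

The other ingredients are also known. Trajectory trees, and their use as simulators, are due to Kearns, Mansour and Ng [3]. Treating a reward as the probability of a binary event goes back to Cooper [2], and Toussaint and Storkey [8] combine this with a random horizon. Russo [7] uses such binary events to study imitation of successful trajectories. Zadrozny, Langford and Abe [9] remove importance weights by rejection sampling. What we add is the observation that a single test both measures the reward and performs the rejection sampling for all $T$ problems of [4].

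## 2 Elements of the Reduction

### 2.1 Definitions

A Markov Decision Process (MDP) has a possibly infinite state space $S$, a finite action set $A$, an initial distribution $P(s_0)$, transition probabilities $P(s'|a,s)$ and rewards $R(s)\in[0,1]$. Only two actions are considered in [4], but their number will not matter. The *value* of a sequence of states $s_0,\dots,s_T$ is

$$\frac1T\sum_{i=1}^T R(s_i).$$

We write $\eta(\pi)$ for the expected value of the sequence generated by a policy $\pi$, and $\pi^*$ for an optimal policy.

A *trajectory tree* has a state drawn from $P(s_0)$ at its root. Each node of depth less than $T$, holding a state $s$, has one child for each action $a$, holding a fresh draw from $P(\cdot|a,s)$. A *path* runs from the root to a leaf.

Any policy traces out a path by moving to the child of each action it chooses. This path is distributed as a run of the policy in the MDP. Indeed, the policy's choice depends only on what it has already seen and on its own coins, so given the past the chosen child still has distribution $P(\cdot|a,s)$. In particular, the path of $\pi$ has expected value $\eta(\pi)$.

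### 2.2 From trees to classification problems

The *best path* of a tree is the path of largest value, with ties broken lexicographically. If its states are $s_0,\dots,s_T$ and its actions are $a_1,\dots,a_T$, then the tree contributes to problem $t\in\{1,\dots,T\}$ the input, label and weight

$$x_t=s_{t-1},\qquad y_t=a_t,\qquad w_t=\frac1T\sum_{i=t}^T R(s_i).$$

These are the examples of [4]. There the best path is found by a backward recursion, whose value $\hat Q$ at the $t^{\text{th}}$ action of that path is $w_t$.

The $t^{\text{th}}$ classification problem is the distribution of $(x_t,y_t)$ reweighted in proportion to $w_t$. Fix classifiers $c_1,\dots,c_T:S\to A$, however they were learned, and draw a fresh tree. Let $M_t$ be the event of a mistake, $c_t(x_t)\ne y_t$. The *error rate* of $c_t$ on its problem is then

$$e_t=\frac{E[w_t\,I(M_t)]}{E[w_t]},\tag{1}$$

where $I$ denotes an indicator. If $E[w_t]=0$ the problem is empty and we set $e_t=0$. Likewise, we take probabilities conditioned on a null event to be $0$.

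## 3 The Guarantee for a Generative Model

The reduction outputs the nonstationary policy $\pi$ whose $t^{\text{th}}$ action, in state $s$, is $c_t(s)$.

### 3.1 Analysis

**Theorem 1.** *(Learning Translation [4]) Suppose that $e_t\le\epsilon$ for $t=1,\dots,T$. Then*

$$\eta(\pi^*)-\eta(\pi)\le\frac{T+1}{2}\,\epsilon .$$

*Proof.* Draw a time $U\in\{1,\dots,T\}$ and a threshold $Z\in[0,1]$ uniformly, independently of each other and of the tree. Say that a path *passes* if its reward at depth $U$ exceeds $Z$. Given the tree, each path passes with probability equal to its value. Since the best path has at least the value of the path of $\pi^*$,

$$\Pr(\pi\text{ passes})=\eta(\pi),\qquad \Pr(\text{best path passes})\ge\eta(\pi^*).$$

Let $K_t$ be the event that the best path passes and $U\ge t$. Given the tree, $K_t$ has probability $w_t$. So (1) says that $e_t=\Pr(M_t\mid K_t)$.

If no $M_t$ with $t\le U$ occurs, then $\pi$ follows the best path to depth $U$, and the two pass or fail together. So if the best path passes and $\pi$ fails, some $M_t\cap K_t$ occurs. By the union bound,

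$$\eta(\pi^*)-\eta(\pi)\;\le\;\sum_{t=1}^T\Pr(M_t\cap K_t)\;\le\;\epsilon\sum_{t=1}^T\Pr(U\ge t)\;=\;\epsilon\,E[U]\;=\;\frac{T+1}{2}\,\epsilon.\qquad\blacksquare$$

The proof assumes no independence among the mistakes, or between mistakes and rewards. The variables $U$ and $Z$ appear only in the analysis, and the algorithm is unchanged.

## 4 Discussion

### 4.1 Generalizations and Tightness

**Other horizons.** Let $U$ have any distribution $p_1,\dots,p_T$. Define the value of a path as $\sum_i p_iR(s_i)$, and put $w_t=\sum_{i\ge t}p_iR(s_i)$ along the best path for this value. The same proof gives

$$\eta(\pi^*)-\eta(\pi)\le\sum_{t=1}^T e_t\Pr(U\ge t)\le\epsilon\,E[U].$$

For discounting, take $p_i$ proportional to $\gamma^{i-1}$ with $0<\gamma<1$. Then $U$ is a geometric variable conditioned to be at most $T$, so the loss is at most $\epsilon/(1-\gamma)$ for every $T$.

**Unweighted error.** The theorem also holds under the hypothesis $\Pr(M_t)\le\epsilon$. Since $U$ is independent of the tree, we still have $\Pr(M_t\cap K_t)\le\Pr(M_t)\Pr(U\ge t)\le\epsilon\Pr(U\ge t)$.

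**Tightness.** The usual example with an irrecoverable mistake (compare [6]) shows that the constant cannot be improved. Let $\epsilon\le 1/T$. Start in each of the states $1,\dots,T$ with probability $\epsilon$, and otherwise in state $0$. All these states have reward $1$. Action $0$ stays in place, and action $1$ leads to an absorbing state with reward $0$.

The best path always takes action $0$, so each $w_t$ is constant. Let $c_t$ choose action $1$ only in state $t$, so that $e_t=\epsilon$. From start state $t\ge1$ the policy loses $(T-t+1)/T$, and its expected loss is exactly $\frac{T+1}{2}\epsilon$.

### 4.2 Implications

The original proof is already brief, so the saving is in the steps that need justification more than in the number of lines. Two such steps disappear.

1. *No policy with perfect classifiers is considered.* In a stochastic MDP a perfect classifier need not exist, because the label depends on the future. Even when one exists, the costs of separate changes to a policy need not add. Take a deterministic binary tree with $T=2$ and reward $1$ only at the leaves $00$, $01$ and $10$. Changing either action of the best path $00$ costs nothing, while changing both costs $\frac12$. The pessimistic charges used in [4] can be added, by the further step of charging the whole loss on each tree to the first departure from the best path. Here there are no costs to apportion, and subadditivity of probability is enough.

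2. *No importance-weighted problem is analyzed.* In [4] the guarantee passes through a second reduction, from weighted to ordinary classification, with a normalizing constant for each timestep. Here the $T$ ordinary classification problems are one experiment conditioned on the nested events $K_1\supseteq\dots\supseteq K_T$. This also explains the choice of weights: $w_t$ is the probability that the best path passes a test which comes after its $t^{\text{th}}$ action.
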